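# INVARIANT BALLS AND MULTI PARAMETER PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Boikanyo and Moroşanu for the algorithm $x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n$. Here $J_\beta$ is the resolvent of a maximal monotone operator on a real Hilbert space, the operator has a zero, and the three weights are nonnegative with sum one. We assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $(\beta_n)$ and $(\gamma_n)$ have positive lower limits, and that $\|e_n\|$ is summable or $o(\alpha_n)$. As in the version of Wang and Cui, the condition $\beta_{n+1}/\beta_n\to1$ is not needed. The proof shows that the contractions defining the algorithm eventually leave invariant each ball centered at the zero nearest to $u$. It requires no preliminary bound on the iterates, no asymptotic regularity, no auxiliary iteration and no division into cases.

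*Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Proximal point algorithm, resolvent, strong convergence, invariant ball.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its inner product and $\|\cdot\|$ its norm. A map $f:H\to H$ is a *contraction with constant* $a\in(0,1)$ if $\|f(x)-f(y)\|\le a\|x-y\|$ for all $x,y$. It is *nonexpansive* if this holds with $a=1$. An operator $A:D(A)\subset H\to2^H$ with graph $G(A)$ is *monotone* if

$$\langle \xi-\xi',\eta-\eta'\rangle\ge0\quad\text{for all }(\xi,\eta),(\xi',\eta')\in G(A),$$

and *maximal monotone* if, moreover, it has no proper monotone extension. For such an operator we write $J_\beta=(I+\beta A)^{-1}$, $\beta>0$, for the resolvent and $F=A^{-1}(0)$ for the set of zeros. We always assume $F\ne\emptyset$.

The proximal point algorithm of Martinet [10] and Rockafellar [11] seeks a point of $F$ by applying resolvents repeatedly. Güler [7] showed that its convergence may be only weak. Kamimura and Takahashi [8] and Xu [15] obtained strong convergence by averaging each step with a fixed vector $u\in H$. Yao and Noor [16] then studied the more general scheme

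$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n,\qquad n\ge0, \tag{1}$$

in which

$$\alpha_n\in(0,1),\qquad \lambda_n,\gamma_n\in[0,1],\qquad \alpha_n+\lambda_n+\gamma_n=1,\qquad \beta_n>0. \tag{2}$$

The usual assumptions on the errors $e_n\in H$ are

$$(E1)\ \ \sum_{n=0}^\infty\|e_n\|<\infty\qquad\text{or}\qquad(E2)\ \ \lim_{n\to\infty}\frac{\|e_n\|}{\alpha_n}=0.$$

The main theorem of Boikanyo and Moroşanu [4, Theorem 12] states that, under either error condition, $(x_n)$ converges strongly to the projection $P_Fu$ of $u$ on $F$, provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\gamma_n>0$, $\liminf\beta_n>0$ and

$$(C2)\ \ \lim_{n\to\infty}\frac{\beta_{n+1}}{\beta_n}=1.$$

Their proof first bounds the iterates. It then obtains $x_{n+1}-x_n\to0$ from reflected resolvents, the resolvent identity and a lemma of Suzuki, and ends with a recursion for $\|x_n-P_Fu\|^2$.

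Wang and Cui [14] removed (C2). They compare $(x_n)$ with an error-free sequence, bound that sequence, and distinguish two cases according to whether its distance from $P_Fu$ is eventually decreasing. The second case uses a lemma of Maingé [9]. Dinis and Pinto [6] give a step-by-step account of this proof and a quantitative version. The case distinction can be moved into a lemma on real sequences, as in Saejung and Yotkaew [12]. Arguments of the same type treat the exact algorithm with $\lambda_n=0$ in suitable Banach spaces [1] and in CAT(0) spaces [13].

The purpose of this note is to give a simpler proof, which examines the maps

$$f_n(x)=\alpha_nu+\lambda_nx+\gamma_nJ_{\beta_n}x \tag{3}$$

instead of the sequence they generate. One inequality, together with weak compactness, shows that a given ball centered at $P_Fu$ is mapped into itself by $f_n$ for all large $n$. Since $f_n$ is a contraction, it then shrinks the distance to that ball by the factor $1-\alpha_n$, and the errors are handled by the triangle inequality.

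Our main result is Theorem 3, which is [4, Theorem 12] without (C2). Its statement is that of Wang and Cui, and our contribution is the proof. Theorem 6 applies the same argument to the other algorithm studied in [4].

## 2. Preliminaries

We take only the following textbook facts for granted (see [3]). Each $J_\beta$ is a nonexpansive map defined on all of $H$. The set $F$ is closed and convex, and $\langle u-P_Fu,z-P_Fu\rangle\le0$ for all $z\in F$. Every bounded sequence in $H$ has a weakly convergent subsequence.

Put $p=P_Fu$, and replace $A$, $u$, $x_n$ by $A(\cdot+p)$, $u-p$, $x_n-p$. The resolvent becomes $J_\beta(\cdot+p)-p$, and (1) keeps its form because the weights add up to one. *We therefore assume in the lemmas and in all proofs that $P_Fu=0$.* Thus $0\in F$ and $\langle u,z\rangle\le0$ for all $z\in F$. We write $B_r=\{x\in H:\|x\|\le r\}$.

If $y=J_\beta w$, then $(w-y)/\beta\in Ay$. Since $0\in A0$, monotonicity gives $\langle w-y,y\rangle\ge0$, that is,

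$$\|w-J_\beta w\|^2\le\|w\|^2-\|J_\beta w\|^2\qquad(w\in H,\ \beta>0). \tag{4}$$

The first lemma is a standard consequence of maximality.

**Lemma 1.** *If $\liminf\beta_n>0$, $(w_n)$ is bounded and $w_n-J_{\beta_n}w_n\to0$, then $\limsup\langle u,w_n\rangle\le0$.*

*Proof.* Pass to a subsequence which realizes the upper limit and converges weakly, say to $z$. Then $y_n:=J_{\beta_n}w_n\rightharpoonup z$, while $a_n:=(w_n-y_n)/\beta_n\in Ay_n$ tends to $0$ in norm. For every $(\xi,\eta)\in G(A)$,

$$0\le\langle\xi-y_n,\eta-a_n\rangle\to\langle\xi-z,\eta\rangle .$$

By maximality $z\in F$, so $\langle u,z\rangle\le0$. ∎

The second lemma concerns arbitrary contractions.

**Lemma 2.** *Let $f_n:H\to H$ be contractions with constants $1-\alpha_n\in(0,1)$, where $\sum\alpha_n=\infty$. Suppose that*

$$\text{for each } r>0,\quad f_n(B_r)\subset B_r\ \text{ for all sufficiently large } n. \tag{5}$$

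*If $\|x_{n+1}-f_n(x_n)\|\le\|e_n\|$ for all $n$, and (E1) or (E2) holds, then $x_n\to0$.*

*Proof.* Fix $r>0$. Under either error condition, the numbers $c_n=\max\{\|e_n\|-r\alpha_n,0\}$ have a finite sum. Choose $N$ such that $\sum_{n\ge N}c_n\le r$ and $f_n(B_r)\subset B_r$ for $n\ge N$.

Let $d_n=\operatorname{dist}(x_n,B_r)$, and let $q_n$ be the point of $B_r$ nearest to $x_n$. For $n\ge N$ we have $f_n(q_n)\in B_r$, so

$$d_{n+1}\le\|x_{n+1}-f_n(q_n)\|\le(1-\alpha_n)d_n+\|e_n\|.$$

Hence $d_{n+1}-r\le(1-\alpha_n)(d_n-r)+c_n$, and by induction

$$d_{n+1}-r\le d_N\prod_{k=N}^n(1-\alpha_k)+\sum_{k=N}^nc_k .$$

The product tends to $0$ because $\sum\alpha_k=\infty$. Thus $\limsup d_n\le2r$, and so $\limsup\|x_n\|\le3r$. As $r$ was arbitrary, $x_n\to0$. ∎

## 3. Main results

**Theorem 3.** *Let $A$ be maximal monotone with $F=A^{-1}(0)\neq\emptyset$, let $u,x_0\in H$, and let $(x_n)$ be given by (1) and (2). Suppose that* (i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$,* (ii) *(E1) or (E2) holds,* (iii) *$\liminf\beta_n>0$, and* (iv) *$\liminf\gamma_n>0$. Then $x_n\to P_Fu$ in norm.*

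*Proof.* The map $f_n$ in (3) is a contraction with constant $\lambda_n+\gamma_n=1-\alpha_n$, and $x_{n+1}=f_n(x_n)+e_n$. By Lemma 2 it suffices to prove (5).

Suppose that (5) fails for some $r>0$. Then for infinitely many $n$ there are points $w_n$ and $v_n=f_n(w_n)$ with

$$\|w_n\|\le r<\|v_n\|.$$

From now on $n$ runs through these indices. With $y_n=J_{\beta_n}w_n$, the equation $v_n=f_n(w_n)$ reads

$$\lambda_n(v_n-w_n)+\gamma_n(v_n-y_n)=\alpha_n(u-v_n).$$

Take the inner product with $2v_n$. Since $\|w_n\|\le\|v_n\|$, we have $\langle v_n-w_n,v_n\rangle\ge0$ and, using (4),

$$2\langle v_n-y_n,v_n\rangle=\|v_n-y_n\|^2+\|v_n\|^2-\|y_n\|^2\ge\|v_n-y_n\|^2+\|w_n-y_n\|^2 .$$

Therefore

$$\gamma_n\big(\|v_n-y_n\|^2+\|w_n-y_n\|^2\big)\le2\alpha_n\langle u-v_n,v_n\rangle\le\tfrac12\alpha_n\|u\|^2, \tag{6}$$

where the last inequality is $\|u-2v_n\|^2\ge0$.

As $\alpha_n/\gamma_n\to0$, it follows that $w_n-y_n\to0$ and $v_n-w_n\to0$. Lemma 1 then gives $\limsup\langle u,v_n\rangle\le0$. But the middle term of (6) is nonnegative, so $\langle u,v_n\rangle\ge\|v_n\|^2>r^2$. This contradiction proves (5). ∎

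**Remark 4.** Several ingredients come from earlier work. A step which increases the distance from $P_Fu$ has a small residual, and this observation underlies Maingé's method [9] and the second case of [14]. Steps which cross a fixed level are used for real sequences in [2, Lemma 3.1]. The scalar recursion solved in Lemma 2 is a special case of Xu's lemma [15, Lemma 2.5].

What we have not seen elsewhere is the use of this observation at *arbitrary* points of a ball, which yields (5), followed by the use of the distance to that ball. This is what shortens the proof. The points $w_n$ are bounded by definition and carry no errors, so there is no need to bound $(x_n)$ or to construct an error-free sequence. The iterates occur only in Lemma 2, whose proof uses no inner products, subsequences or weak limits.

There are other known ways to avoid writing out the two cases of [14]. One can invoke the lemma of [12], or absorb the residual, divided by $\alpha_n$, into the forcing term of Xu's lemma. Both work with a recursion for squared distances along the trajectory. They therefore retain the boundedness step, and the errors must either be carried through the squares or be removed beforehand.

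**Remark 5.** The lower bound on $(\beta_n)$ served only to obtain $(w_n-y_n)/\beta_n\to0$ in Lemma 1. In view of (6), the same proof works when (iii) and (iv) are replaced by

$$\gamma_n>0\ \text{ for large } n,\qquad\frac{\alpha_n}{\gamma_n}\to0,\qquad\frac{\alpha_n}{\gamma_n\beta_n^2}\to0 .$$

For instance, $\alpha_n=(n+4)^{-1}$ and $\beta_n=\gamma_n=(n+4)^{-1/4}$ are admissible.

We finish with the generalized regularization method considered in [4]. After a shift of indices, it is

$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n),\qquad n\ge0. \tag{7}$$

**Theorem 6.** *Let $A$ be maximal monotone with $F=A^{-1}(0)\ne\emptyset$, and let $T:H\to H$ be a nonexpansive map which fixes every point of $F$. Let $u,x_0\in H$, and let $(x_n)$ be given by (7) and (2). If conditions* (i)–(iii) *of Theorem 3 hold, then $x_n\to P_Fu$ in norm.*

*Proof.* In the translation of Section 2, also replace $T$ by $T(\cdot+p)-p$. Then (7) keeps its form and $T0=0$. The maps $f_n(x)=J_{\beta_n}(\alpha_nu+\lambda_nx+\gamma_nTx)$ are contractions with constants $1-\alpha_n$, and $\|x_{n+1}-f_n(x_n)\|\le\|e_n\|$. Again only (5) has to be checked.

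Suppose that $\|w_n\|\le r<\|f_n(w_n)\|$ along an infinite set of indices, where $r>0$, and put $v_n=\alpha_nu+\lambda_nw_n+\gamma_nTw_n$. Then $\|v_n-\alpha_nu\|\le(1-\alpha_n)r$, so

$$r<\|J_{\beta_n}v_n\|\le\|v_n\|\le r+\alpha_n\|u\| .$$

By (4), $v_n-J_{\beta_n}v_n\to0$, and Lemma 1 gives $\limsup\langle u,v_n\rangle\le0$. On the other hand,

$$\|v_n\|^2-\alpha_n\langle u,v_n\rangle\le(1-\alpha_n)r\|v_n\|\le(1-\alpha_n)\|v_n\|^2 .$$

Hence $\langle u,v_n\rangle\ge\|v_n\|^2>r^2$, a contradiction. ∎

**Remark 7.** Theorem 6 contains [4, Theorem 9] and does not need its conditions (C3) and (C4) on consecutive parameters. Boikanyo and Moroşanu returned to (7) under weaker assumptions in [5], and here too we claim only the proof.
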